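# Imitation of Sobolev-Type Gaussian Predictors on a Manifold under Sparse Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the assumption that a functional predictor lies on a finite-dimensional manifold can be refuted when each curve is measured at no more than $m$ points. We consider Gaussian processes of Sobolev type with smoothness $\nu$, a class containing Brownian motion and every Matérn process. For each $d\ge C_0ms$, with $C_0$ depending on the process, we construct a random curve that has a density on a connected $d$-dimensional $C^s$ submanifold of $\mathcal L^2$ and has exactly the Gaussian $m$-point laws. The response of a Gaussian functional linear model is reproduced jointly with the curve. The manifold is not compact, and the density is not bounded away from zero. The order $ms$ is optimal: for $m\ge4$, any such manifold has $d>s\lfloor m/2\rfloor/\nu$. On compact manifolds with a density bounded above and below, we match moments instead of laws. In particular, a covariance operator of infinite rank arises from some such manifold if and only if its eigenvalues satisfy $\sum_k\lambda_kk^{2s/d}<\infty$.

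## 1. Introduction

There are two common descriptions of a functional predictor. One is an infinite-dimensional process, often Gaussian, as in the analysis of sparse longitudinal data (Yao et al., 2005). Nonparametric regression is then typically limited to rates slower than any power of the sample size (Mas, 2012). The other is a random point of a finite-dimensional manifold of curves (Chen & Müller, 2012). Lin & Yao (2021) studied the model
$$Y=g(X)+\varepsilon,\qquad X\in\mathcal M\subset\mathcal L^2=\mathcal L^2([0,1]),\tag{1}$$
and obtained polynomial rates when the number of measurements per curve grows. They also applied their method to data with about four visits per subject, leaving the theory for such designs open.

To motivate (1), Lin & Yao exhibited a process on a one-dimensional manifold whose Karhunen–Loève expansion is infinite. Their example suggests a question: how much of an infinite-dimensional process can a finite-dimensional manifold reproduce?

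Suppose that one observes
$$X^*_{ij}=X_i(T_{ij})+\zeta_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m_i),\qquad m_i\le m,\tag{2}$$
where the times, the errors and the curves are independent. These data depend on the law of $X$ only through its *$m$-point laws*, the laws of $(X(t_1),\dots,X(t_m))$. If a manifold reproduces the $m$-point laws of a Gaussian process exactly, then no sample size separates the two descriptions. Exactness is the difficulty. One cannot simply parametrize the Karhunen–Loève scores, because $d+1$ independent Gaussian variables are never $C^1$ functions of $d$ parameters.

The closest earlier work is that of Föllmer et al. (2000). For every $m$, they constructed processes other than Brownian motion with the Brownian $m$-point laws, including some singular to Wiener measure. We know of no such construction on a finite-dimensional manifold. Fefferman et al. (2016) tested the manifold hypothesis from fully observed points of a Hilbert space, and Choi (2026) estimated the intrinsic dimension from a growing number of replicates. Alberti et al. (2026) identified a member of a given $d$-dimensional analytic family from $2d+1$ random measurements. Eigenvalue bounds for smooth positive definite kernels (Reade, 1983; Kühn, 1987) restrict the covariance of a curve on a compact manifold.

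Our tools adapt several known ideas. These are small sample spaces with prescribed marginals (Joffe, 1974; Koller & Megiddo, 1994), the orthogonality bound on their size (Rao, 1947; Alon et al., 1986), smooth maps built on nested cubes (Kaufman, 1979; Bates, 1997), secret sharing (Shamir, 1979), and greedy sets without short additive relations (Mian & Chowla, 1944).

This article makes three contributions. First, for Gaussian predictors satisfying (G1) and (G2) below, we construct an instance of (1) that is observationally equivalent under (2) to a Gaussian functional linear model. This is possible in every dimension $d\ge C_0ms$. Second, we show that for $m\ge4$ the order $ms$ cannot be improved, and that no $C^\infty$ manifold works in any dimension. Third, we treat compact manifolds with a density bounded above and below, a property that our first construction lacks. There we characterize the attainable covariance operators of infinite rank, and bound the dimension needed to match higher Gaussian moments.

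## 2. Construction of the Imitating Model

Throughout, $m$, $s$ and $d$ are positive integers. A manifold is an embedded $C^s$ submanifold of $\mathcal L^2$, and densities refer to its induced volume. Write $\mathbb T=\mathbb R/\mathbb Z$.

Let $G$ be a centred Gaussian process on $[0,1]$ with covariance function $\mathcal C$ and reproducing kernel Hilbert space $\mathcal H$. We say that $G$ is of *Sobolev type* if the following conditions hold.

**(G1)** For some $\nu>0$, $\mathcal H$ is the Sobolev space $H^{\nu+1/2}[0,1]$, or its subspace of functions vanishing at $0$, with an equivalent norm.

**(G2)** For some $\tau>0$, $\sup_t\|\mathcal C(t,\cdot)\|_{H^{\nu+1/2+\tau}}<\infty$.

Fix $\beta\in\mathcal L^2$ and $\sigma>0$, and let
$$Y=\langle\beta,G\rangle+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2)\text{ independent of }G.\tag{3}$$
We regard $Y$ as the value of $G$ at an extra index $*$, and put $\mathcal T=[0,1]\cup\{*\}$. The claims made in this section are proved in the Supplementary Material.

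### 2.1. Step I: Thinning of the Gaussian Law

Choose $\mathcal L^2$-orthonormal functions $\Lambda_1,\dots,\Lambda_d\in C_c^\infty(0,1)$ with disjoint supports, and set $\Lambda_k(*)=0$. For small $\sigma_0>0$, the extended process has the law of
$$W+\sigma_0\sum_{k=1}^d\gamma_k\Lambda_k.\tag{4}$$
Here the $\gamma_k$ are independent standard normal variables, and $W$ is an independent centred Gaussian process. Its reproducing kernel Hilbert space $\mathcal K$ is $\mathcal H\times\mathbb R$ with an equivalent norm. The sum in (4) is set aside until Step III.

Define
$$p=\lceil\nu+\tau\rceil+2,\quad a=2p+4,\quad b=\min(\tau,1)/3,\quad A=p(a+2)(m+1).$$
Let $\mathcal S_j$ consist of the elements of $\mathcal K$ that are splines of order $p$ on $2^j$ equal cells of $[0,1]$. We identify such an element with its B-spline coefficients, counting the value at $*$ as one more coefficient. Its value at any index depends on at most $p$ coefficients.

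Expand $W$ in an orthonormal basis of $\mathcal K$ adapted to the nested spaces $\mathcal S_j$. This gives $W=W_j+R_j$, where $W_j\in\mathcal S_j$ is independent of $R_j$.

A *box* $B$ of level $j$ is an open dyadic cube in $\mathcal S_j$ with side $\eta\le2^{-aj}$. It is *standard* if $\eta=2^{-aj}$. Denote its centre by $c(B)$. Let $P_B$ be the law of $U_B+R_j$, where $U_B$ is uniform on $B$ and independent of $R_j$.

Let $J=J(B)$ be the least integer with $2^{-aJ}\le\eta^2$. Then $J\ge2j$, with equality if $B$ is standard. A box $B'$ of level $J$ is a *regular child* of $B$ if it is standard and $\|c(B')-c(B)\|_\infty\le2^{-bj}$.

**Lemma 1.** *There are constants $j_0\ge1$ and $C$ such that every box $B$ of level $j\ge j_0$ admits a distribution on boxes $B'$ of level $J=J(B)$ with the following properties.*

1. *The mixture of the laws $P_{B'}$ has the same $(m+1)$-point laws on $\mathcal T$ as $P_B$.*
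2. *The box $B'$ is a regular child of $B$ with probability at least $1-C2^{-bj}$.*
3. *At most $2^{AJ}$ regular children have positive probability.*

The law of $W$ is a countable mixture of laws $P_B$ of level $j_0$. Draw $B_0$ from this mixture, and run the Markov chain $B_0,B_1,\dots$ with the transitions of Lemma 1. The centres $c(B_n)$ converge uniformly to a random function $Z$, which has the $(m+1)$-point laws of $W$.

### 2.2. Step II: Smooth Parametrization

The regular children are few relative to the size of the moves they make. They can therefore be indexed smoothly by finitely many real parameters. Put $d_1=d-2m$.

**Lemma 2.** *Suppose that $d_1>2s(2A+1)/b$. There are a $C^s$ map $\psi:\mathbb T^{d_1}\setminus\{0\}\to C(\mathcal T)$ and a random point $V$ with a Lebesgue density such that $\psi(V)$ has the law of $Z$.*

### 2.3. Step III: Embedding of the Parameter

The map $\psi$ need not be an embedding. We store $V$ in the coefficients of $\Lambda_1,\dots,\Lambda_d$. All $d$ coefficients together will determine $V$, while any $m$ of them have the conditional law required by (4).

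Let $\mu_k(v)=\langle\psi(v),\Lambda_k\rangle$. Let $w_\mu$ be the density of $y/\kappa$ modulo $1$ when $y\sim N(\mu,\sigma_0^2)$. Fix $\kappa>0$ so small that $|w_\mu-1|\le1/(2d)$ for all $\mu$. Let $\Gamma$ be a $d_1\times2m$ integer matrix with no vanishing square minor, such as a multiple of a Cauchy matrix.

Given $V=v$, put $\theta=(v+\Gamma\omega,\omega)\in\mathbb T^d$, where $\omega\in\mathbb T^{2m}$ has density
$$\sum_{I\subset\{1,\dots,d\},\ |I|\le m}\ \prod_{k\in I}\{w_{\mu_k(v)}(\theta_k)-1\}.\tag{5}$$
Then draw $y_1,\dots,y_d$ independently, with $y_k$ following the law $N\{\mu_k(v),\sigma_0^2\}$ conditioned on $y_k/\kappa=\theta_k$ modulo $1$.

Write $y=(y',y'')\in\mathbb R^{d_1}\times\mathbb R^{2m}$. By construction, $V$ equals $v(y)=(y'-\Gamma y'')/\kappa$ modulo $1$. On $\Omega=\{y:v(y)\ne0\}$ define
$$\Psi(y)=\psi\{v(y)\}\big|_{[0,1]}+\sum_{k=1}^d[y_k-\mu_k\{v(y)\}]\Lambda_k.\tag{6}$$
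The imitating model is
$$\mathcal M=\Psi(\Omega),\qquad X=\Psi(y),\qquad g\{\Psi(y)\}=\psi\{v(y)\}(*).$$

## 3. Theoretical Properties

**Theorem 1.** *Assume (G1) and (G2). There is a constant $C_0=C_0(\nu,\tau)$ such that the following holds whenever $d\ge C_0ms$. The set $\mathcal M$ is a connected $d$-dimensional $C^s$ manifold of continuous functions, $X$ has a density on $\mathcal M$, and $g$ is of class $C^s$. Moreover, with $Y$ as in (3),*
$$\{g(X),X(t_1),\dots,X(t_m)\}\overset{d}{=}\{Y,G(t_1),\dots,G(t_m)\}\qquad(t_1,\dots,t_m\in[0,1]).$$

The two predictors differ in the respect that governs nonparametric rates. By Lebesgue differentiation, $\mathrm{pr}(\|X-x\|\le r)/r^d$ has a positive finite limit as $r\to0$, for almost every $x$ under the law of $X$. The corresponding probability for $G$ decays faster than every power of $r$.

For $m\ge2$, the increments of $X$ have the same laws as those of $G$. Kolmogorov's criterion then shows that $X$ has Hölder paths of every order below $\min(\nu,1)$, and that its Hölder norms have finite moments of all orders.

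Theorem 1 does not deliver the uniform conditions (B1) and (B2) of Lin & Yao (2021). The manifold is not compact, the density vanishes on an open set, and no uniform bound on derivatives is claimed. The lower bound below needs none of these conditions.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $G$, with eigenfunctions $\phi_k$. We say that $X$ has the *moments of $G$ up to order $m$* if
$$E\prod_{i=1}^l\langle X,f_i\rangle=E\prod_{i=1}^l\langle G,f_i\rangle\qquad(l\le m;\ f_1,\dots,f_l\in\mathcal L^2).$$

**Theorem 2.** *Let $G$ be any centred Gaussian element of $\mathcal L^2$, and let $q\ge2$ be an integer. Suppose that $X$ has the moments of $G$ up to order $2q$, and lies with positive probability on a $d$-dimensional $C^s$ manifold. Then*
$$\lambda_k=o(k^{-1-2qs/d}).$$

Under (G1), the $\lambda_k^{1/2}$ are comparable to the singular values of the embedding of $H^{\nu+1/2}$ into $\mathcal L^2$. Thus $\lambda_k\asymp k^{-1-2\nu}$. Let $d^*(m,s)$ be the least dimension of a $C^s$ manifold carrying a continuous process with the $m$-point laws of $G$. For $G$ of Sobolev type, the two theorems give
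$$\frac{s\lfloor m/2\rfloor}{\nu}<d^*(m,s)\le\lceil C_0ms\rceil\qquad(m\ge4).\tag{7}$$
Since $s$ is arbitrary, no finite-dimensional $C^\infty$ manifold reproduces the four-point laws.

**Corollary 1.** *Assume (G1) and (G2), and consider the design (2).*

(a) *Let $d\ge C_0ms$ and $0\le\sigma_1<\sigma$. There is a model (1) on a $d$-dimensional $C^s$ manifold, with $g\in C^s$ and $N(0,\sigma_1^2)$ errors, whose data have the same law as those of (3) for every $n$.*

(b) *Let $m_i=m\ge4$. Suppose that the times are independent with a common positive density. Suppose that the measurement errors are independent, with a common centred law having a finite $m$th moment. If $d\le s\lfloor m/2\rfloor/\nu$, then no continuous predictor on a $d$-dimensional $C^s$ manifold gives the measurements the same law as $G$ does.*

Part (a) shows that the intrinsic dimension is not identified from these data, since every sufficiently large value fits exactly. Nor can any test separate (3) from the class of all $C^s$ manifold models.

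Part (b) shows that a bound on the dimension makes the assumption refutable. A count of parameters suggests that this requires $m>d$. In fact about $\max(4,2\nu d/s)$ measurements suffice, which is fewer when the manifold is smooth and the curves are rough.

The last theorem concerns compact manifolds. It is a statement in $\mathcal L^2$ and makes no claim about continuity of paths.

**Theorem 3.** *Let $G$ be a centred Gaussian element of $\mathcal L^2$ with $\lambda_k>0$ for all $k$.*

(a) *Let $m\ge2$ and suppose that $\sum_k\lambda_kk^{2s(m-1)/d}<\infty$. Then some random function has the moments of $G$ up to order $m$ and has a density, bounded away from zero and infinity, on a $C^s$ embedded $d$-dimensional torus.*

(b) *If a random function with the covariance of $G$ has a bounded density on a compact $d$-dimensional $C^s$ manifold, then $\sum_k\lambda_kk^{2s/d}<\infty$.*

Part (b) is a version of the classical kernel eigenvalue bounds. Together with part (a) for $m=2$, it gives the exact extent of the phenomenon in the example of Lin & Yao. A covariance operator of infinite rank belongs to some compact $d$-dimensional $C^s$ manifold satisfying their density condition if and only if $\sum_k\lambda_kk^{2s/d}<\infty$. The eigenfunctions play no role.

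Under (G1), matching moments up to order $m\ge2$ on such a manifold requires $d>s\lfloor m/2\rfloor/\nu$, and is possible when $d>s(m-1)/\nu$. These thresholds differ by a factor of at most two. We do not determine the best constant in (7), or whether Theorem 1 can hold with a density bounded away from zero.

## 4. Examples

The constant $C_0$ is large and the construction is an existence proof, so we give analytic examples only. We take $s=2$.

*Brownian motion.* Here $\mathcal H=\{f\in H^1:f(0)=0\}$ and $\mathcal C(t,\cdot)=\min(t,\cdot)$. Conditions (G1) and (G2) hold with $\nu=1/2$ and any $\tau<1/2$. The Brownian covariance belongs to a compact manifold with a bounded density exactly when $d\ge5$. Matching moments up to order four requires $d\ge9$, and is possible on a torus when $d\ge13$. Matching the $m$-point laws requires $d>4\lfloor m/2\rfloor$ for $m\ge4$, and is possible with $d=O(m)$.

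*Matérn processes.* The spectral density is comparable to $(1+\omega^2)^{-\nu-1/2}$, so (G1) holds, and (G2) holds for every $\tau<\nu$. If $\nu>2$, the entire covariance operator is that of a random point on a closed curve in $\mathcal L^2$. Methods based on the covariance alone then cannot distinguish intrinsic dimension one from infinity. On the other hand, the four-point laws exclude every dimension $d\le4/\nu$.

## Supplementary Material

Constants $C$ and $c$ may depend on $G,\beta,\sigma,m,s,d$. They do not depend on the level or position of a box.

### S.1. Preliminaries for Step I

The reproducing kernel Hilbert space of the extended process consists of the pairs $(f,\langle\beta,f\rangle+\sigma u)$, with squared norm $\|f\|_{\mathcal H}^2+u^2$. This is $\mathcal H\times\mathbb R$ with an equivalent norm, and it contains each $\Lambda_k$.

For small $\sigma_0$, subtracting $\sigma_0^2\sum_k\Lambda_k\otimes\Lambda_k$ therefore leaves a covariance $\mathcal C_W$ between one half of the original and the original, in the positive semidefinite order. This proves (4) and the description of $\mathcal K$.

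By (G2), the restrictions of $\mathcal C_W(t,\cdot)$ to $[0,1]$ are bounded in $H^{\nu+1/2+\tau}$, uniformly in $t\in\mathcal T$. For $t=*$, the restriction is $\int\beta(u)\mathcal C(u,\cdot)\,du$.

We use standard spline estimates (DeVore & Lorentz, 1993), with fractional orders obtained by interpolation. The dimension of $\mathcal S_j$ is at most $C2^j$. If $f\in\mathcal S_j$ has coefficient vector $z$, then
$$c|z|_\infty\le\|f\|_\infty\le C|z|_\infty,\qquad\|f\|_{\mathcal K}\le C2^{pj}|z|_\infty.\tag{8}$$
A function bounded in $H^{\nu+1/2+\tau}$ is within $C2^{-\tau j}$ of a level-$j$ spline in $H^{\nu+1/2}$. If the function vanishes at $0$, subtracting a constant makes the spline vanish there too, with the same error bound. In particular, $\bigcup_j\mathcal S_j$ is dense in $\mathcal K$.

It follows that
$$\operatorname{var}R_j(t)=\operatorname{dist}_{\mathcal K}\{\mathcal C_W(t,\cdot),\mathcal S_j\}^2\le C2^{-2\tau j}.$$
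By Sobolev embedding,
$$E|R_j(t)-R_j(t')|^2\le E|W(t)-W(t')|^2\le C|t-t'|^{2\min(\nu,1/2)}.$$
Dudley's entropy bound gives $E\|R_j\|_\infty\le Cj^{1/2}2^{-\tau j}$. Hence every box $B$ of level $j$ satisfies
$$\int\|f-c(B)\|_\infty\,dP_B(f)\le C2^{-2bj}.\tag{9}$$

Finally, let $\rho$ be an almost everywhere continuous density on $\mathcal S_J$. Let $\rho_l$ equal $\inf_Q\rho$ on each open dyadic cube $Q$ of side $2^{-l}$. Then $\rho_l\uparrow\rho$ almost everywhere, so
$$\rho=\rho_{aJ}+\sum_{l\ge aJ}(\rho_{l+1}-\rho_l).\tag{10}$$
This writes $\rho$ as a countable mixture of uniform densities on boxes of level $J$. Applied to $W_{j_0}$, it supplies the distribution of $B_0$.

### S.2. Proof of Lemma 1

Put $S=U_B+W_J-W_j\in\mathcal S_J$, so that $P_B$ is the law of $S+R_J$. Let $\Pi$ be the $\mathcal K$-orthogonal projection onto $\mathcal S_j$. The density of $S$ is
$$\rho(f)\propto1(\Pi f\in B)\exp(-\|f-\Pi f\|_{\mathcal K}^2/2).$$
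By (10), $P_B$ is exactly a countable mixture of laws $P_{B'}$ of level $J$.

*The weight of the regular children.* Let $Q$ be the standard box of level $J$ containing $S$. By (8), every $f\in Q$ satisfies
$$\|f-S\|_{\mathcal K}\le\delta=C2^{(p-a)J}.$$
Since $\|\cdot\|_\infty\le C\|\cdot\|_{\mathcal K}$, the coefficients of $\Pi f-U_B$ are at most $C_1\delta$ in absolute value. Consider three events.

- Every coefficient of $U_B$ is farther than $C_1\delta$ from the endpoints of its interval. As $\eta\ge2^{-aJ/2}$, this fails with probability at most $C2^j\delta/\eta\le C2^{-J}$.
- $\|W_J-W_j\|_{\mathcal K}\le2^J$. The squared norm has mean at most $C2^J$, so this fails with probability at most $C2^{-J}$.
- $\|S-c(B)\|_\infty\le2^{-bj}/2$. By (9) and the inequalities of Jensen and Markov, this fails with probability at most $C2^{-bj}$.

When all three occur and $j_0$ is large, $Q$ is a regular child, and
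$$\rho_{aJ}(S)/\rho(S)\ge\exp(-2^J\delta-\delta^2/2)\ge1-C2^{-J}.$$
Taking expectations shows that the first term of (10) already gives the regular children total weight at least $1-C2^{-bj}$.

*Reduction of their number.* Under $P_{B'}$, the coefficients of $U_{B'}$ are independent, and the law of $R_J$ does not depend on $B'$. Thus any given $(m+1)$-point law depends on $B'$ only through its intervals in at most $p(m+1)$ specified coordinates.

By (8), the interval of a regular child in a given coordinate takes at most $C2^{aJ}$ values. Attach to each regular child a zero–one vector. Its entries are indexed by an ordered list of $p(m+1)$ coordinates and a list of possible intervals, and they record whether the child has those intervals. For large $j_0$, the length of this vector is at most
$$\{C2^{(a+1)J}\}^{p(m+1)}\le2^{AJ}.$$

By Carathéodory's theorem for cones, the weighted sum of these vectors is also a nonnegative combination of at most $2^{AJ}$ of them. Give the regular children these new weights, and leave the other weights unchanged. This preserves the total regular weight and every $(m+1)$-point law. ∎

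*The limit $Z$.* The level of $B_n$ is at least $2^nj_0$. By property 2 and the Borel–Cantelli lemma, almost surely all but finitely many steps lead to regular children. Hence $c(B_n)$ converges uniformly to some $Z$.

By property 1, the mixture $E(P_{B_n})$ has the $(m+1)$-point laws of $W$ for every $n$. Testing against bounded Lipschitz functions and using (9), we conclude that $Z$ has those laws too.

### S.3. Proof of Lemma 2

Call a step regular if it leads to a regular child. Let $N$ be the least $n\ge1$ such that the steps into $B_n,B_{n+1},\dots$ are all regular. The box $B_N$ is standard.

Partition the sample space according to $(N,B_0,\dots,B_N)$. By the Markov property, the law of $Z$ is a countable weighted sum of subprobability measures of the following form: the law of $Z$ for a chain started at a standard box $B$, restricted to the event that every step is regular.

It suffices to represent each such measure as the image of an absolutely continuous measure on $(0,1)^{d_1}$ under a compactly supported $C^s$ map. The representations can then be rescaled into disjoint cubes of $\mathbb T^{d_1}\setminus\{0\}$ that accumulate only at $0$, with $\psi=0$ elsewhere.

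Fix a standard box $B$ of level $j$. Its regular descendants in generation $n$ have level $j_n=2^nj\ge n+1$. Each has at most $N_n=2^{2Aj_n}$ regular children, whose centres are within $2^{-bj_n}$ of its own. Put
$$M_n=\lceil2^{(2A+1)j_n/d_1}\rceil,$$
so that $M_n\ge2$ and $M_n^{d_1}\ge2^{n+1}N_n$.

*Nested cubes.* Start with $Q_0=[1/3,2/3]^{d_1}$, labelled by $B$. Divide each cube of generation $n$ into $M_n^{d_1}$ equal subcubes. Split the probability of each regular child of its label into as few equal portions as possible, each at most $(1+2^{-n})M_n^{-d_1}$. The total number of portions is at most
$$M_n^{d_1}/(1+2^{-n})+N_n\le M_n^{d_1}.$$
Give each portion its own subcube, and shrink that subcube about its centre by the factor $1-2^{-n-1}$. The resulting closed cubes form generation $n+1$. Each is labelled by the corresponding child.

For such a cube $Q$, let $\chi_Q$ be a smooth cutoff that equals one on $Q$ and is supported in the interior of the unshrunk subcube. Since $\sum_{l\le n}j_l\le2j_n$, the margin available for the cutoff is at least
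$$c\,4^{-n}2^{-2(2A+1)j_n/d_1}.$$

*The map.* Let $\chi_0$ be a smooth cutoff that equals one on $Q_0$ and is supported in $(0,1)^{d_1}$. Write $c(Q)$ for the centre of the label of $Q$, and $Q^-$ for its parent cube. Define
$$\psi=\chi_0\,c(B)+\sum_{n\ge0}\ \sum_{Q\text{ of generation }n+1}\chi_Q\{c(Q)-c(Q^-)\}.$$
The cutoffs within one generation have disjoint supports. The $n$th inner sum therefore has $C^s$ norm at most
$$C\,4^{ns}\,2^{\{2s(2A+1)/d_1-b\}j_n}.$$
The exponent in braces is negative and $j_n\ge2^n$, so the series converges in $C^s$.

*The measure.* At each regular step of the chain, choose uniformly one of the portions of the selected child. If all steps are regular, the chosen cubes shrink to a point $V$, and the series telescopes to $\psi(V)=Z$.

A given cube of generation $n$ is chosen with probability at most $\prod_{l<n}(1+2^{-l})M_l^{-d_1}$. This is at most $C$ times its volume. If $V$ lies in an open set $O$, then the chosen cubes are eventually contained in $O$. By Fatou's lemma, the measure of $\{V\in O\}$ is at most $C\operatorname{vol}(O)$. Thus $V$ has a bounded density on the event that all steps are regular. ∎

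### S.4. Proof of Theorem 1

Take $C_0=3+2\{4p(a+2)+1\}/b$. Then $d\ge C_0ms$ implies the hypothesis of Lemma 2, and also $d_1\ge2$.

Fix $V=v$. Any $2m$ rows of the matrix obtained by stacking $\Gamma$ on the identity are linearly independent. Therefore, if $\omega$ is uniform, any $2m$ coordinates of $\theta$ are independent and uniform.

The function (5) is at least $2-\{1+1/(2d)\}^d>0$. Let $|I_0|\le m$. Under uniform $\omega$, the term of (5) indexed by $I$ has conditional mean zero given $(\theta_k)_{k\in I_0}$, unless $I\subset I_0$. This is because $|I\cup I_0|\le2m$ and each factor integrates to zero.

It follows that (5) is a density, and that under it $(\theta_k)_{k\in I_0}$ has density $\prod_{k\in I_0}w_{\mu_k(v)}(\theta_k)$. Consequently, given $V$, any $m$ of the variables $y_k-\mu_k(V)$ are independent $N(0,\sigma_0^2)$ variables.

At most $m$ of the functions $\Lambda_k$ are nonzero on $\{t_1,\dots,t_m\}$. Moreover, $\psi(V)$ has the same law as $W$ at the indices $*,t_1,\dots,t_m$. Comparing (6) with (4) proves the equality in distribution.

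The complement of $\Omega$ is a locally finite union of affine subspaces of codimension $d_1\ge2$. Hence $\Omega$ is open and connected. The map $\Psi$ is $C^s$, and $\langle\Psi(y),\Lambda_k\rangle=y_k$. Thus $\mathcal M$ is a $C^s$ graph over an open subset of the span of the $\Lambda_k$. It is therefore embedded in $\mathcal L^2$, and $g$ is well defined and $C^s$.

Finally, $(V,\omega)$ has a density, and so does $\theta$. Since $y\in\kappa(\theta+\mathbb Z^d)$, the vector $y$ has a Lebesgue density. Hence $X$ has a density on $\mathcal M$. ∎

### S.5. Proof of Theorem 2

The manifold is covered by countably many compact charts. Hence there is an injective $C^s$ map $\varphi:[0,1]^d\to\mathcal L^2$ such that the event $D=\{X\in\varphi([0,1]^d)\}$ has positive probability. On $D$, write $X=\varphi(U)$.

Suppose that $\lambda_K\ge cK^{-1-2qs/d}$ for infinitely many $K$. All limits below are taken along these values. Define
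$$F=K^{-1/2}\bigl(\lambda_k^{-1/2}\langle X,\phi_k\rangle\bigr)_{k\le K},\qquad T=(F_{k_1}\cdots F_{k_q})_{k_1<\dots<k_q}.$$
By the moment assumption, the coordinates of $K^{q/2}T$ are orthonormal random variables.

Moments up to order four give $|F|^2\to1$ and $\sum_kF_k^4\to0$ in probability. Since
$$0\le|F|^{2q}-q!\,|T|^2\le\binom q2|F|^{2q-4}\sum_kF_k^4,$$
we have $|T|^2\to1/q!$ in probability. Therefore
$$\liminf E(|T|^21_D)\ge\mathrm{pr}(D)/q!.\tag{11}$$

Fix $\epsilon>0$ and put $R=\lceil\epsilon K^{q/d}\rceil$. On each cube of side $1/R$, replace $\varphi$ by its Taylor polynomial of degree $s$. The error is $o(R^{-s})$ uniformly, because the $s$th derivative is uniformly continuous.

On $D$, let $\tilde F$ and $\tilde T$ be the resulting approximations of $F$ and $T$. The linear map $X\mapsto F$ has norm $(K\lambda_K)^{-1/2}=O(K^{qs/d})$. Thus $|F-\tilde F|\to0$ uniformly on $D$. Also,
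$$|T-\tilde T|\le q|F-\tilde F|\,(|F|+|F-\tilde F|)^{q-1},$$
and $E|F|^{2q-2}$ is bounded. Hence $E(|T-\tilde T|^21_D)\to0$.

Let $\mathcal E$ be the space of random variables that vanish off $D$ and, on each of the $R^d$ cubes, are polynomials in $U$ of degree at most $qs$. Its dimension is at most $CR^d$, and it contains every coordinate of $\tilde T1_D$.

By Bessel's inequality, the squared norms of the projections of the coordinates of $T$ onto $\mathcal E$ sum to at most $K^{-q}\dim\mathcal E$. It follows that
$$\limsup E(|T|^21_D)\le C\epsilon^d,$$
where $C$ does not depend on $\epsilon$. For small $\epsilon$, this contradicts (11). ∎

### S.6. Proof of Corollary 1

For (a), apply Theorem 1 with $\sigma^2-\sigma_1^2$ in place of $\sigma^2$. Then add an independent $N(0,\sigma_1^2)$ error to $g(X)$.

For (b), suppose that the laws of the measurements agree. Their conditional laws given the times then agree for almost every $(t_1,\dots,t_m)$. By Jensen's inequality, for almost every $t$,
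$$E|X(t)|^m\le E|X(t)+\zeta|^m=E|G(t)+\zeta|^m\le C.$$
Since the errors are centred and independent, $E\prod_{i\le l}X(t_i)=E\prod_{i\le l}G(t_i)$ almost everywhere, for each $l\le m$. By Fubini's theorem, $X$ has the moments of $G$ up to order $m$. Theorem 2 with $q=\lfloor m/2\rfloor$ gives $d>sq/\nu$, a contradiction. ∎

### S.7. Proof of Theorem 3

**Part (a).** We first find a real trigonometric polynomial $f$ on $\mathbb T$ with the standard normal moments up to order $m$.

Gauss–Hermite quadrature with $m+1$ nodes gives a step function $f_0$ that has these moments and takes $m+1$ distinct values. The functions $1,f_0,\dots,f_0^{m-1}$ are linearly independent. Hence there are trigonometric polynomials $h_1,\dots,h_m$ for which the map
$$z\mapsto\Bigl\{\int\Bigl(f_0+\sum_lz_lh_l\Bigr)^i\Bigr\}_{i=1,\dots,m}$$
has an invertible derivative at $z=0$.

Replace $f_0$ by its Fejér means, which converge boundedly almost everywhere. The resulting polynomial maps converge coefficientwise to the displayed map. By the inverse function theorem, they eventually attain its value at $0$. This gives $f$. After rescaling the argument, we may assume that $f$ has minimal period $1$. Let $L$ be its degree.

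Next we choose $n_1,n_2,\dots\in\mathbb Z^d$ with no nontrivial linear relation that involves at most $m$ of them and has integer coefficients bounded by $mL$.

Take four primes $p_1<\dots<p_4$ with $p_{l+1}>4mLp_l$. Let the first $4d$ vectors be the $p_le_i$, where $e_1,\dots,e_d$ is the standard basis. These satisfy no such relation. Continue greedily. At step $k$, at most $Ck^{m-1}$ vectors are forbidden, so we can arrange that $|n_k|\le Ck^{(m-1)/d}$.

For phases $\alpha_k$, put
$$\xi_k(u)=f(\langle n_k,u\rangle+\alpha_k),\qquad\varphi(u)=\sum_k\lambda_k^{1/2}\xi_k(u)\phi_k\qquad(u\in\mathbb T^d).$$
Let $U$ be uniform on $\mathbb T^d$. Expand any monomial of degree at most $m$ in the $\xi_k(U)$ into characters. By the choice of the $n_k$, its expectation factorizes over $k$. Hence $\varphi(U)$ has the moments of $G$ up to order $m$.

Since $\sum_k\lambda_k|n_k|^{2s}<\infty$, orthogonality of the $\phi_k$ shows that the series for $\varphi$ converges in $C^s$.

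It remains to choose the phases so that $\varphi$ is an embedding. It suffices that
$$x\mapsto\{f(p_lx+\alpha_l)\}_{l=1,\dots,4}$$
embeds $\mathbb T$, since the same phases can be used in each coordinate.

If $x\ne x'$, then $p_l(x-x')\ne0$ modulo $1$ for at least three values of $l$. For each of these, $f(p_lx+\alpha_l)=f(p_lx'+\alpha_l)$ holds for only finitely many $\alpha_l$. In sine and cosine coordinates, the triples $(x,x',\alpha)$ violating injectivity therefore form a semialgebraic set of dimension at most $3$. The pairs $(x,\alpha)$ at which all four derivatives vanish form a semialgebraic set of dimension at most $1$. Some $\alpha\in\mathbb T^4$ avoids the projections of both sets.

With this choice, $\varphi$ is an embedding. The density of $\varphi(U)$ is the reciprocal of a positive continuous Jacobian on a compact set, so it is bounded away from zero and infinity.

**Part (b).** Cover the manifold by finitely many $C^s$ charts $\varphi_l$ defined on $[0,1]^d$, and assign each point to one chart. The functions $\xi_k(x)=\lambda_k^{-1/2}\langle x-EX,\phi_k\rangle$ are orthonormal under the law of $X$. Put
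$$\Delta_k=\sum_l\sum_{|\iota|=s}\int_{[0,1]^d}|\partial^\iota(\xi_k\circ\varphi_l)|^2,$$
where $\iota$ is a multi-index. By Bessel's inequality in $\mathcal L^2$, we have $\sum_k\lambda_k\Delta_k<\infty$.

Consider the functions that, in each chart, are polynomials of degree below $s$ on the cubes of side $1/R$. They form a space of dimension at most $CR^d$. By the Bramble–Hilbert inequality and the bound on the density, the squared distance from $\xi_k$ to this space is at most $CR^{-2s}\Delta_k$. Orthonormality then gives
$$K-CR^d\le CR^{-2s}\sum_{k\le K}\Delta_k.$$
Taking $R$ to be a small multiple of $K^{1/d}$ yields $\sum_{k\le K}\Delta_k\ge cK^{1+2s/d}$ for all large $K$. Since $\lambda_k$ decreases to zero, summation by parts gives $\sum_k\lambda_kk^{2s/d}<\infty$. ∎

## References

Alberti, G. S., Poletti, D., Sanna, S. & Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

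Alon, N., Babai, L. & Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7**.

Bates, S. M. (1997). On smooth, nonlinear surjections of Banach spaces. *Israel J. Math.* **100**.

Chen, D. & Müller, H.-G. (2012). Nonlinear manifold representations for functional data. *Ann. Statist.* **40**.

Choi, U. J. (2026). Manifold hypothesis: conditional certificates and consistent intrinsic dimension estimation. arXiv:2609.21311.

DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fefferman, C., Mitter, S. & Narayanan, H. (2016). Testing the manifold hypothesis. *J. Amer. Math. Soc.* **29**.

Föllmer, H., Wu, C.-T. & Yor, M. (2000). On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.* **36**.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* **2**.

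Kaufman, R. (1979). A singular map of a cube onto a square. *J. Differential Geom.* **14**.

Koller, D. & Megiddo, N. (1994). Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.* **7**.

Kühn, T. (1987). Eigenvalues of integral operators with smooth positive definite kernels. *Arch. Math.* **49**.

Lin, Z. & Yao, F. (2021). Functional regression on the manifold with contamination. *Biometrika* **108**. arXiv:1704.03005.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Statist.* **6**.

Mian, A. M. & Chowla, S. (1944). On the $B_2$ sequences of Sidon. *Proc. Nat. Acad. Sci. India* A **14**.

Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. R. Statist. Soc.* **9**.

Reade, J. B. (1983). Eigenvalues of positive definite kernels. *SIAM J. Math. Anal.* **14**.

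Shamir, A. (1979). How to share a secret. *Commun. ACM* **22**.

Yao, F., Müller, H.-G. & Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100**.
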